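# Observability Conditions for Three-Marker Pose Estimation: A Correction and Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews and Morgansen state that unit vector measurements of three non-collinear markers give a full-rank observability codistribution and make relative pose and velocity locally observable. That theorem is false as stated, and this paper gives counterexamples to both conclusions. Corrected statements are proved for non-collinear markers at nonzero range. The codistribution of orders zero and one has full rank exactly when the camera is off the classical danger cylinder. Local observability holds, for any force model, whenever the camera is off the circle through the markers. On that circle it fails for unforced bodies at rest, but holds if the camera force can be varied freely and independently of the other loads. The companion theorem for position measurements is correct and is proved in full. The rank results follow from one formula for the variation of a marker, and local observability from unit vectors follows by counting poses.

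## I. Introduction

A camera tracking a rigid target often measures only the directions to a few known markers. Three directions supply six numbers, as many as a pose has degrees of freedom. Whether they determine the pose and velocity locally is therefore a basic question for any filter that uses them.

Andrews and Morgansen [1] study this question with dual quaternions. Their main result, [1, Theorem 3], draws two conclusions from non-collinearity of the markers: the Jacobian of the zeroth and first order Lie derivatives has full rank, and the system is locally observable. **This theorem cannot be proved at its stated strength, because both conclusions have counterexamples.** Section VI gives them and identifies the faulty step. The present paper proves corrected statements instead.

The missing geometry is known from the perspective-three-point (P3P) problem. Thompson [2] connected the singularities of P3P with the *danger cylinder*, the right circular cylinder over the circle through the markers. The same cylinder was found in visual servoing by Michel and Rives [3], and Briot, Chaumette and Martinet [4] simplified its derivation using the singularity theory of parallel robots. The generic bound of four P3P solutions and the reduction to two conics are classical [5], [6]. The closest static analysis is that of Sun, Li and Li [7], who use computer algebra to classify solutions by multiplicity and identify the circle as the locus of infinite multiplicity. Hamel and Samson [8] treat a moving camera, and also encounter the cylinder, but assume that velocities are measured.

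For three non-collinear markers, this paper proves the following.

1. With position measurements, the rank is full and the system is locally observable at every state. This is [1, Theorem 2] at full strength.
2. With unit vector measurements at nonzero range, the rank is full if and only if the camera is off the cylinder.
3. With the same measurements, the system is locally observable at a state unless every admissible control keeps the camera on the circle for an initial interval of time.

No novelty is claimed for the cylinder or the circle. The contribution in the first two results is a short proof, which needs no quaternion multiplication matrices, determinant expansions, line geometry or computer algebra. It separates components parallel and normal to the marker plane, as a surveyor separates azimuth from elevation, and the equation of a circle appears directly. The third result covers unknown velocities at states where the rank test fails, and I know of no earlier statement of it. Its one substantial outside ingredient is Bézout's theorem for plane curves. No lemma of [1] and no P3P theorem is assumed.

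Sections II and III fix the model and definitions. Sections IV and V treat position and unit vector measurements. Section VI contains the counterexamples, and Section VII concludes.

## II. Quaternion Framework

### Dual Quaternions

Vectors in $\mathbb R^3$ are identified with quaternions of zero scalar part, so that $ab-ba=2\,a\times b$ for vectors $a,b$. A star denotes conjugation, and $\epsilon^2=0$. Let the unit quaternion $q$ and the vector $r$ be the attitude and position of the target relative to the camera. The dual pose is

$$\hat q=q+\epsilon\mu,\qquad \mu=\tfrac12 rq .$$

It is invertible. Below, a *pose* means a rigid transformation, which determines $\hat q$ up to sign.

The markers $m_1,m_2,m_3$ are fixed in the target frame and are **non-collinear throughout**. Their positions in the camera frame are

$$p_j=2\mu q^*+q\,m_j\,q^*=R(m_j-c),\tag{1}$$

where $R$ is the rotation given by $q$, and $c=-R^{-1}r$ is the camera center in the target frame. The three points $p_j$ determine the pose.

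Let $\Gamma$ be the circle through the markers. The danger cylinder $Z$ consists of the points whose orthogonal projection onto the marker plane lies on $\Gamma$.

### Rigid Body Dynamics

With $\hat\omega$ the relative dual velocity in the camera frame, the equations of motion in [1] have the form

$$\dot{\hat q}=\tfrac12\hat\omega\hat q,\qquad \dot{\hat\omega}=g(t,\hat q,\hat\omega,\mathbf u).\tag{2}$$

Here $g$ comes from the Newton–Euler equations of the two bodies, with the force model unspecified. Theorems 1–3 hold for any $g$ such that each initial state and admissible control $\mathbf u$ determine a continuous trajectory for a short time. The set of admissible controls is assumed nonempty.

## III. Nonlinear Observability

The definitions are those used in [1], following [9]. Two states are *$V$-indistinguishable* if, under each admissible control, their trajectories stay in $V$ and give equal outputs on the observation interval $[0,T]$, where $T>0$. The system is *locally observable at* $\mathbf x_A$ if $\mathbf x_A$ has a neighborhood $W$ such that, for every neighborhood $V\subset W$, no other state is $V$-indistinguishable from $\mathbf x_A$. The results below hold for every $T>0$.

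### State Definition

The state is $\mathbf x=(\hat q,\hat\omega)$, and both measurement models have the form $\mathbf y=h(\hat q)$. Let $f$ be the vector field in (2), and let $d\mathcal O$ be the Jacobian of $(h,\mathcal L_fh)$. As in [1], derivatives are taken in all 16 real coordinates of $\mathbf x$, so full rank means rank 16.

Full rank makes the map $\mathbf x\mapsto(\mathbf y(0),\dot{\mathbf y}(0))$ an immersion. That map is then locally injective, which gives local observability.

Every variation of $\hat q$ is uniquely $\tfrac12\hat\xi\hat q$ for a dual quaternion $\hat\xi$. Define the linear map

$$A\hat\xi=Dh(\hat q)\big[\tfrac12\hat\xi\hat q\big].$$

**Lemma 1.** *The matrix $d\mathcal O$ has full rank if and only if $A$ is injective.*

*Proof.* By (2), $\mathcal L_fh=A\hat\omega$. In the variables $(\hat\xi,\delta\hat\omega)$, the Jacobian is therefore

$$\begin{bmatrix}A&0\\ \star&A\end{bmatrix}.$$

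It is injective if $A$ is. Conversely, if $A\hat\xi=0$, it annihilates $(0,\hat\xi)$. ∎

This block triangular reduction is also the one used in [1].

## IV. Position Vector Measurements

The first measurement model is $h=(p_1,p_2,p_3)$.

### Zeroth Order Lie Derivative

Write $\hat\xi=\alpha+\epsilon\beta$ with $\alpha=\sigma+w$ and $\beta=\tau+v$, where $\sigma,\tau\in\mathbb R$ and $w,v\in\mathbb R^3$. Then $\delta q=\frac12\alpha q$ and $\delta\mu=\frac12(\alpha\mu+\beta q)$. The product rule applied to (1) gives

$$\delta p_j=\beta+\tfrac12(\alpha p_j+p_j\alpha^*)=\tau+v+\sigma p_j+w\times p_j.\tag{3}$$

### Observability Codistribution

**Theorem 1.** *With position measurements of three non-collinear markers, $d\mathcal O$ has full rank and the system is locally observable at every state.*

*Proof.* Suppose all three variations (3) vanish. Their scalar parts give $\tau=0$. Their differences give $\sigma a+w\times a=0$ for each edge $a=p_j-p_k$ of the triangle. The inner product with $a$ gives $\sigma=0$. Thus $w$ is parallel to two independent edges, so $w=0$, and then $v=0$. Lemma 1 applies. ∎

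## V. Unit Vector Measurements

Assume now that every $p_j\neq0$. The measurement model of [1], including its unit norm pseudo-measurement, is

$$h=(q^*q-1,\ b_1,\ b_2,\ b_3),\qquad b_j=p_j/\|p_j\| .$$

### Zeroth Order Lie Derivative

We have $\delta(q^*q)=\sigma$, and $\delta b_j=0$ exactly when $\delta p_j$ is a real multiple of $p_j$. By (3), $A\hat\xi=0$ if and only if $\sigma=\tau=0$ and there are real numbers $\lambda_j$ with

$$v+w\times p_j=\lambda_jp_j,\qquad j=1,2,3.\tag{4}$$

The kernel thus consists of the infinitesimal rigid motions that slide each marker along its line of sight.

### Observability Codistribution

**Theorem 2.** *With unit vector measurements of three non-collinear markers at nonzero range, $d\mathcal O$ has full rank if and only if $c\notin Z$.*

*Proof.* By Lemma 1, we must show that (4) has a solution $(w,v)\ne0$ exactly when $c\in Z$. Rotate the camera axes so that $p_j=(x_j,y_j,d)$, where $d$ may be zero. Then $c\in Z$ means that the circle through the three points $(x_j,y_j)$ contains the origin.

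First suppose that no $(x_j,y_j)$ is the origin. Replace the unknown $v$ by $e=v+w\times(0,0,d)$. Then (4) reads

$$(e_1-w_3y_j,\ e_2+w_3x_j)=\lambda_j(x_j,y_j),\tag{5}$$

$$e_3+w_1y_j-w_2x_j=\lambda_jd.\tag{6}$$

Equation (5) has a solution $\lambda_j$, necessarily unique, exactly when

$$w_3(x_j^2+y_j^2)+e_2x_j-e_1y_j=0.\tag{7}$$

Whatever the $\lambda_j$ are, (6) has exactly one solution $(e_3,w_1,w_2)$, because it prescribes an affine function at three non-collinear points. The solutions of (4) therefore correspond linearly and bijectively to the solutions $(w_3,e_1,e_2)$ of the three equations (7). A nonzero solution of (7) has $w_3\ne0$ by non-collinearity. It is then precisely an equation for a circle through the origin and the three points.

In the remaining case, say $(x_1,y_1)=(0,0)$. Then $c\in Z$ and $d\neq0$. An infinitesimal rotation about the line $p_2p_3$ fixes $p_2$ and $p_3$ and moves $p_1=(0,0,d)$ normally to the marker plane. This is a nonzero solution of (4). ∎

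### Local Observability

A rank defect need not destroy local observability. To handle states on and off the cylinder together, we count the poses that produce a given measurement.

We use Bézout's theorem in the following form [10, Sec. 5.3]. Two homogeneous polynomials in three complex variables, of positive degrees $a$ and $b$, have a common zero in the projective plane. They have at most $ab$ common zeros unless they share a nonconstant factor.

The next lemma records two classical facts, the P3P bound and the danger circle of planar resection. Proofs are included because the exact exceptional cases matter here.

**Lemma 2.** *Fix unit vectors $b_1,b_2,b_3$, and consider the poses that produce them.*

*(a) If the $b_j$ are linearly independent, there are at most four such poses.*

*(b) If the $b_j$ are linearly dependent, any two distinct such poses whose attitudes do not differ by a half-turn have both camera centers on $\Gamma$.*

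*Proof.* (a) A pose is determined by its ranges $s_j>0$, since $p_j=s_jb_j$. By the law of cosines,

$$Q_{jk}(s):=\frac{s_j^2+s_k^2-2(b_j\cdot b_k)s_js_k}{\|m_j-m_k\|^2}=1\qquad(j\ne k).$$

Distinct positive solutions are not proportional. Five poses would therefore give five common projective zeros of the nonzero quadratic forms $Q_{12}-Q_{23}$ and $Q_{13}-Q_{23}$. By Bézout's theorem these forms would share a factor, and that factor would have a common zero with $Q_{23}$.

All the $Q_{jk}$ would then vanish at some complex $s\neq0$. No coordinate of this $s$ is zero, since $s_j=0$ and $Q_{jk}(s)=0$ force $s_k=0$. Hence

$$b_j\cdot b_k=\frac12\left(\frac{s_j}{s_k}+\frac{s_k}{s_j}\right)$$

for all $j,k$, including $j=k$. The Gram matrix of the $b_j$ is then a sum of two matrices of rank one, which contradicts independence.

(b) Let the poses be $(R,c)$ and $(R',c')$. The lines of sight lie in one plane, which contains the markers, so $c$ and $c'$ lie in the marker plane. By (1),

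$$m_j-c'=\kappa_jS(m_j-c),\qquad S=(R')^{-1}R,\quad \kappa_j>0 .$$

Thus $S$ preserves the directions parallel to that plane. Since $S$ is not a half-turn, it cannot reverse the normal, so it is a rotation about the normal. Identify the plane with $\mathbb C$, so that $S$ acts as multiplication by some $e^{i\theta}$.

If $c=c'$, then $e^{i\theta}=1$ and the poses coincide. So $c\ne c'$, and

$$z\longmapsto e^{-i\theta}\,\frac{z-c'}{z-c}$$

is a Möbius transformation. It sends $m_1,m_2,m_3,c',c$ to $\kappa_1,\kappa_2,\kappa_3,0,\infty$, all on the extended real line. The five points therefore lie on one circle or line, which must be $\Gamma$. ∎

**Theorem 3.** *Consider unit vector measurements of three non-collinear markers, and a state $\mathbf x_A$ at which the ranges are nonzero. The system is locally observable at $\mathbf x_A$ if $c\notin\Gamma$. More generally, it suffices that under some admissible control the trajectory from $\mathbf x_A$ has $c(t)\notin\Gamma$ at arbitrarily small times $t>0$.*

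*Proof.* The first condition implies the second by continuity. Fix a control as in the second. Choose an open neighborhood $W_0$ of $\mathbf x_A$ in which the ranges are nonzero and any two attitude quaternions have positive inner product. In $W_0$, distinct values of $\hat q$ give distinct poses, and no two attitudes differ by a half-turn.

Suppose that four other states of $W_0$ each produce the same output as $\mathbf x_A$ on some initial time interval. By (2), two distinct states differ in $\hat q(0)$ or in $\dot{\hat q}(0)$. In either case their values of $\hat q(t)$ differ for all small $t>0$.

At every sufficiently small $t>0$, the five trajectories are thus still in $W_0$ and give five distinct poses with the same unit vectors. By Lemma 2(a) these vectors are dependent. By Lemma 2(b), $c(t)\in\Gamma$. This contradicts the hypothesis.

Hence at most three other states of $W_0$ share the output of $\mathbf x_A$ on an initial interval. Deleting them from $W_0$ leaves the required neighborhood $W$. ∎

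For a camera with enough actuation, this recovers the whole local observability conclusion of [1, Theorem 3].

**Corollary 1.** *Suppose the accelerations are continuous, and the force on the camera can be set to any constant vector in a nonempty open subset of $\mathbb R^3$, independently of the other forces and torques. With unit vector measurements of three non-collinear markers, the system is then locally observable at every state with nonzero ranges.*

*Proof.* Changing the force by $\Delta F$ in the camera frame changes $\ddot c(0)$ by $R^{-1}\Delta F/M$, where $M$ is the camera mass. Choose the force so that the signed height of $c(t)$ above the marker plane has nonzero second derivative at $t=0$. This height is nonzero for all small $t>0$, and Theorem 3 applies. ∎

## VI. Counterexamples

### Failure of the Rank Conclusion

Take $q=1$, $r=(0,0,1)$, and the non-collinear markers $(1,1,0)$, $(2,0,0)$, $(1,-1,0)$. Then

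$$p_1=(1,1,1),\qquad p_2=(2,0,1),\qquad p_3=(1,-1,1).$$

For $w=(-1,0,1)$ and $v=(0,-3,0)$,

$$v+w\times p_1=-p_1,\qquad v+w\times p_2=0,\qquad v+w\times p_3=p_3 .$$

So $d\mathcal O$ annihilates the physical velocity variation $(0,\,w+\epsilon v)$. Its rank is below 16 at this pose, for every velocity and every force model.

The error in [1] is in its Lemma 2. The proof there assumes that a subspace containing none of a list of basis vectors contains no nonzero combination of them. The line spanned by $(1,1)$ and the standard basis of $\mathbb R^2$ show otherwise. In the example above, the attitude and two ranges vary together, whereas the argument in [1] excludes such variations only one at a time.

### Failure of Local Observability

Let no forces or torques act, and let the camera be at rest in the inertial frame. Take any pose with $c\in\Gamma$ and nonzero ranges. Use the radius of $\Gamma$ as the unit of length, and identify the marker plane with $\mathbb C$ so that the camera is at $0$ and the center of the circle is at $1$. Then $p_j=1+e^{2i\theta_j}$ with $|\theta_j|<\pi/2$.

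The rigid motion $z\mapsto e^{i\phi}+e^{-i\phi}(z-1)$ carries the markers to

$$p_j(\phi)=e^{i\phi}+e^{i(2\theta_j-\phi)}=2\cos(\theta_j-\phi)\,e^{i\theta_j}.$$

For small $\phi$, the unit vectors are $e^{i\theta_j}$, independently of $\phi$. With zero velocity, these poses form a curve of distinct equilibria whose outputs agree for all time. The system is therefore not locally observable at the equilibrium $\phi=0$. In particular, no camera position on $\Gamma$ can be added to the first assertion of Theorem 3 without an assumption on the motion or the controls.

## VII. Conclusion

Non-collinearity of three markers suffices for full rank and local observability with position measurements, but not with unit vector measurements. For unit vectors at nonzero range, the codistribution of orders zero and one loses rank exactly on the danger cylinder. Local observability can fail only on the circle through the markers, and it does fail there for unforced bodies at rest. Theorem 3 of [1] becomes true when the hypothesis $c\notin Z$ is added, and its local observability conclusion needs only $c\notin\Gamma$.
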